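# Cubic Transformations of Gaussians Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubic transformation is the law of $F(x)$, where $x$ is a hidden standard Gaussian vector and each coordinate of $F$ is a cubic form. We show that these distributions encode every distribution sampled by a circuit of logarithmic depth. This includes, up to rounding, every constant-depth ReLU generator. Samples can be converted in both directions by efficient algorithms that do not know the circuit, and each coordinate of $F$ is a sum of at most twelve monomials. The same holds for one-hidden-layer generators with essentially any activation other than a polynomial of degree at most two.

It follows unconditionally that learning cubic transformations, even improperly and to Wasserstein error $d^{1/2-\epsilon}$, is equivalent to learning constant-depth generative models to arbitrary accuracy. We also characterize the average case: hard random instances, generated in logarithmic depth, exist if and only if there is a one-way function in $\mathsf{NC}^1$.

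## 1 Introduction

A deep generative model produces data by applying a neural network $F:\mathbb R^r\to\mathbb R^d$ to a Gaussian seed that is never observed. The learner sees independent copies of $F(x)$ and must output a sampler for a nearby distribution. Few algorithms for this task have provable guarantees.

Chen, Li, Li and Zhang [CLLZ22] studied what appears to be the simplest nonlinear case, in which the coordinates of $F$ are homogeneous polynomials. For $d$ a sufficiently large polynomial in $r$, they learn smoothed quadratic networks and smoothed networks of constant odd degree and constant rank. One might hope to reach deep generators from there in stages: remove the smoothing, raise the rank, change the activation, and add layers. This leads to the question we study:

> *How much simpler is a polynomial transformation than a deep generative model?*

We show that without smoothing it is no simpler. The first stage already contains all the others, at degree three.

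### 1.1 Our Contributions

Call a cubic network *sparse* if each output is a sum of at most twelve monomials $x_ix_jx_k$, with repetitions allowed. Its coordinates have bounded second moments, so Wasserstein error $O(\sqrt d)$ is trivial.

**Universality.** Our main result uses no complexity assumption.

**Theorem 1.1** (Informal, see Theorems 6.1 and 6.6). *Every logarithmic-depth sampler $S$ can be compiled into a sparse cubic network $F_S$ with the following properties.*

1. *One sample of $S$ can be converted into one sample of $F_S(x)$, with exponentially small error in total variation.*
2. *One sample of $F_S(x)$ can be converted into one sample of $S$, with inverse-polynomial error, even after an adversarial perturbation of norm $d^{1/2-\epsilon}$.*

*Both conversions are efficient and depend only on the size of $S$. The same holds for one-hidden-layer networks with ReLU, sigmoid, tanh, GELU or any other admissible activation.*

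**Completeness for learning.** Since the conversions do not know $S$, learning algorithms transfer through them.

**Theorem 1.2** (Informal, see Theorem 7.3). *Either all of the following can be learned in polynomial time, or none can:*

- *sparse cubic transformations, to Wasserstein error $d^{1/2-\epsilon}$;*
- *transformations of every constant degree and arbitrary rank, to inverse-polynomial error;*
- *ReLU generators of every constant depth, to inverse-polynomial error;*
- *all distributions sampled in logarithmic depth, in total variation.*

Our networks have symmetric rank at most 48 and seed length $r\le d^\epsilon$. For small $\epsilon$, they satisfy every hypothesis of the low-rank theorem of [CLLZ22] except smoothing.

**An exact assumption for hardness.** We identify the cryptographic assumption that is both necessary and sufficient.

**Theorem 1.3** (Informal, see Theorem 7.4). *Some logarithmic-depth prior on sparse cubic networks is hard to learn on average if and only if there is a one-way function in $\mathsf{NC}^1$.*

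**Evaluating a trained model.** The encoding also hides the seed of $S$, so it has consequences when all parameters are known.

**Theorem 1.4** (Informal, see Theorem 7.5). *Comparing two given cubic transformations is as hard as comparing two given logarithmic-depth samplers. If there is a one-way function in $\mathsf{NC}^1$, then there are two explicit cubic transformations at Wasserstein distance more than $d^{1/2-\epsilon}$ that no efficient discriminator distinguishes.*

We have not optimized any exponent. We do not know whether Theorem 1.1 holds in degree two.

## 2 Generative Models and Learning Problems

Write $\gamma$ for the standard Gaussian measure, $U$ for a uniform bit string, and $W_1$ for Wasserstein distance with Euclidean cost.

**Definition 2.1** (Networks). A *degree-$\omega$ network* is a map $F:\mathbb R^r\to\mathbb R^d$ whose coordinates are forms of degree $\omega$. A *one-hidden-layer $\phi$-network* is a map $x\mapsto A_2\,\phi(A_1x+c_1)+c_2$, and deeper networks are defined as usual. A network has *size* $s$ if its dimensions, its width, and the magnitudes and bit lengths of its dyadic weights are at most $s$. It specifies the pushforward $F(\gamma)$.

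**Definition 2.2** (Admissible activations). A function $\phi:\mathbb R\to\mathbb R$ is *admissible* if it is locally Lipschitz, computable in polynomial time on bounded intervals, $C^2$ with nonzero derivative on some interval, and not a polynomial of degree at most two.

**Definition 2.3** (Samplers). A *sampler of size $s$* is a Boolean circuit $S:\{0,1\}^s\to\{0,1\}^m$ with $m\le s$, fan-in two, and depth at most $\log_2s$. It specifies the distribution $S(U)$.

After adding unused inputs, every $\mathsf{NC}^1$ circuit is a sampler of polynomial size.

A *learner* receives independent samples and outputs a circuit that samples a hypothesis $H$. The hypothesis need not belong to the target class.

**Precision.** An algorithm reads a real number $z$ through the randomized rounding $\Delta\lfloor z/\Delta+\xi\rfloor$. Here $\xi$ is uniform on $[0,1]$ and $\Delta=2^{-t}$, for a polynomially bounded $t$ of the algorithm's choice. The roundings of vectors $z,z'$ are within $\|z-z'\|_1/\Delta$ in total variation. We therefore describe our reductions with exact Gaussians and exact arithmetic. Implementing them with polynomially many bits adds only exponentially small errors.

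## 3 Technical Overview

**The obstacle.** With random bits as seeds, encodings of degree three are classical [IK00]. A cubic polynomial of Gaussians is anticoncentrated, so it cannot approximate a random bit. We also cannot tolerate a simulation error that is inverse-polynomial in the network size, because the learner may draw enough samples to see it. We obtain the discrete randomness instead from exact symmetries of $\gamma$.

**Gauge symmetry hides a product.** Place independent $5\times5$ Gaussian matrices $X_v$ on a cycle. For each link $v\to v'$, labeled by a permutation matrix $C$, publish $X_v^\top CX_{v'}$ and $X_v^\top X_v$. The matrices $X_v^{-1}CX_{v'}$ telescope, so the output reveals the product of the labels up to conjugation. Its law depends on nothing else, because the rows of each $X_v$ may be permuted freely.

By Barrington's theorem, such products compute $\mathsf{NC}^1$, provided each step can choose between two labels according to a seed bit.

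**A switch that never opens both ways.** Represent a seed bit by which of two Gaussians is larger in magnitude. Consider the outputs $\beta K_{t-1}+\alpha K_t$ for $t\le\ell$, where the $K_t$ are fresh Gaussians. They determine $K$ up to a geometric sequence of ratio $-\beta/\alpha$.

If $|\beta|$ is slightly larger than $|\alpha|$, they determine $K_0$ to exponential accuracy. If $|\beta|\le|\alpha|$, they leave $K_0$ uncertain, even at a tie. We use $K_0$ to mask a link. Each label is carried by a long cable of masked links, and the two cables use opposite roles for $\alpha$ and $\beta$. The leakage through the closed cable decays exponentially in its length.

**Hiding the seed.** The outputs so far are quadratic, but they show which cable is open. For corresponding outputs $q_0,q_1$ of the two cables, we publish only
$$w_0q_0+w_1q_1\qquad\text{and}\qquad w_1q_0+w_0q_1,$$
where $w_0,w_1$ are the Gaussians representing the bit. A decoder who knows the unordered pair $\{w_0,w_1\}$ recovers the open cable without learning its index. This is the only step that needs degree three.

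## 4 Related Work

**Learning pushforwards.** Algorithms for polynomial generators appear in [LD20, CLLZ22]. The closest lower bound is that of Chen, Li and Li [CLL22]. They prove a $d^{\Omega(\log d/\log\log d)}$ statistical query bound for one-hidden-layer ReLU generators. Cryptographic lower bounds for supervised learning under Gaussian inputs appear in [DV21, CGKM22, LZZ24].

Chen, Li, Li and Meka [CLLM22] use local pseudorandom generators of polynomial stretch to build constant-depth ReLU generators that fool efficient discriminators. Theorem 1.4 gives such a pair of distributions in degree three, under a weaker assumption, although their result allows a broad class of targets. To our knowledge, no earlier work reduces general samplers to Gaussian polynomials of constant degree.

**Distribution learning and cryptography.** Kearns et al. [KMR+94] introduced the model of learning with a sampler and used pseudorandom functions to prove hardness. Risteski and Vuong [RV26] use signatures to prove hardness for Ising models. Hirahara and Nanashima [HN23] characterize average-case learning of general samplers by one-way functions. Theorem 1.3 combines arguments of these kinds with our encoding.

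**Randomized encodings.** Our encoding is a Gaussian counterpart of the finite-field encodings of [IK00, AIK06a]. Dvir, Gutfreund, Rothblum and Vadhan [DGRV11] used those to show that entropy approximation for cubic maps over $\mathbb F_2$ is complete for a logspace version of statistical zero knowledge.

Several ingredients come from elsewhere. The cycle adapts Kilian's randomization [Kil88]. The switch is the localized zero mode of the Su–Schrieffer–Heeger chain [SSH79]. Viewing a noisy channel as an erasure channel is familiar from leakage resilience [DDF14] and information percolation [PW20].

## 5 Preliminaries

Identify $S_5$ with the $5\times5$ permutation matrices, and fix a 5-cycle $\sigma$.

**Fact 5.1** ([Bar89]). *If $f$ has a fan-in-two circuit of depth $D$, one can efficiently find at most $4^D$ instructions $(j(i),C_{i,0},C_{i,1})$, with $C_{i,c}\in S_5$, such that $\prod_iC_{i,b_{j(i)}}=\sigma^{f(b)}$ for all $b$.*

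**Fact 5.2** ([BCH86]). *Iterated addition, iterated multiplication and division of integers have polynomial-time uniform circuits of logarithmic depth.*

In cryptographic statements, constructions are polynomial-time uniform and adversaries are polynomial-size circuits.

**Fact 5.3.** *Suppose there is a one-way function in $\mathsf{NC}^1$. Then:*

1. *There is a pseudorandom generator in $\mathsf{NC}^1$ [HRV13], and there are polynomial-time pseudorandom functions $f_\kappa:\{0,1\}^n\to\{0,1\}^n$ [GGM86].*
2. *Every polynomial-time function $g$ has an encoding $\hat g(y;\rho)$ in $\mathsf{NC}^0$ from which $g(y)$ can be efficiently recovered. Given only $g(y)$, one can efficiently sample a distribution computationally indistinguishable from $\hat g(y;U)$ [AIK06b].*

**Fact 5.4** ([IL89]; see [AIK06a] for the depth). *Suppose there is no one-way function in $\mathsf{NC}^1$. Then every $g\in\mathsf{NC}^1$ has an efficient inverter $A$ such that $(U,g(U))$ and $(A(g(U)),g(U))$ are within $1/10$ in total variation for infinitely many input lengths.*

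The *overlap* of finitely many probability measures is the integral of the minimum of their densities. Applying a common randomized map cannot decrease it. Moving each of $k$ measures by $\delta$ in total variation decreases it by at most $k\delta$.

**Lemma 5.5.** *Gaussians $\mathcal N(a_i,\tau^2\mathrm{Id}_{25})$ with $\|a_i\|\le\tau$ have overlap at least $p_1=e^{-1}2^{-25/2}$.*

*Proof.* Scale so that $\tau=1$. Since $\|y-a_i\|^2\le2\|y\|^2+2$, every density is at least $(2\pi)^{-25/2}e^{-\|y\|^2-1}$. This integrates to $p_1$. ∎

## 6 Encoding Samplers as Cubic Transformations

**Theorem 6.1.** *Fix $\epsilon\in(0,1/2)$. There are polynomial-time algorithms $\mathsf{Sim}$ (randomized) and $\mathsf{Dec}$ with the following property. Let $m\le s$, and let $N\ge s^3$ be sufficiently large. There are dimensions $r,d$, depending only on $(s,m,N)$, with*
$$N\le r\le d^\epsilon,\qquad d\le N^{O(1/\epsilon)}.$$
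*From any sampler $S$ of size $s$ with $m$ outputs, one can efficiently compute a sparse cubic network $F_S:\mathbb R^r\to\mathbb R^d$ such that:*

1. *$d_{\rm TV}\big(F_S(\gamma),\mathsf{Sim}(S(U))\big)\le2^{-N}$.*
2. *There is a map $b:\mathbb R^r\to\{0,1\}^s$ with $b(\gamma)$ uniform for which, with probability $1-O(1/N)$ over $x\sim\gamma$,*
$$\mathsf{Dec}(z)=S(b(x))\quad\text{whenever }\ \|z-F_S(x)\|\le d^{1/2-\epsilon}.$$

*Both algorithms receive $(s,m,N)$ in unary and no other information about $S$.*

### 6.1 The Construction

Apply Fact 5.1 to each output $a\in[m]$. Each program has at most $s^2$ instructions. Insert identity instructions so that every program has length $N$ and its $i$-th instruction reads the bit $j(i)\equiv i\pmod s$. We obtain a *labeling* $\Pi=(C_{a,i,c})$ with
$$\prod_{i=1}^NC_{a,i,b_{j(i)}}=\sigma^{S(b)_a}.\tag{1}$$
We define a network $F_\Pi$ for an arbitrary labeling.

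**The graph.** For each $a$, take junctions $(a,i)$ with $i\in\mathbb Z/N$. Join $(a,i-1)$ to $(a,i)$ by two internally disjoint directed paths, the *0-cable* and the *1-cable*, each with $2N^2$ links.

A *position* $e=(a,i,k)$ refers to the $k$-th links of both cables, written $(e,0)$ and $(e,1)$. The link $(e,c)$ has label $C_{a,i,c}$ if $k=1$, and the identity otherwise. There are at most $4N^4$ vertices.

**The seed.** Let $\ell=N^4$. The seed consists of independent standard Gaussians, grouped into:

- two selectors $w_{j,0},w_{j,1}$ for each $j\in[s]$;
- a matrix $X_v\in\mathbb R^{5\times5}$ for each vertex $v$;
- for each link, its own scalar $h$ and its own matrices $K_0,\dots,K_\ell\in\mathbb R^{5\times5}$.

**The links.** Put $t_0=\lceil\log_4\ell\rceil$. Let $g_t=2$ for $t\le t_0$ and $g_t=1$ afterwards. Write $G_t=g_1\cdots g_t$, so that $G_0=1$ and $G_t\le2N^2$.

Consider a link $(e,c)$ from $v$ to $v'$ with label $C$, in an instruction that reads bit $j$. Set $\beta=w_{j,c}$ and $\alpha=w_{j,1-c}$. Define a vector of quadratic forms
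$$q_{e,c}=\big(h\beta,\ X_v^\top X_v,\ Y,\ Z_1,\dots,Z_\ell\big),$$
where
$$Y=X_v^\top CX_{v'}+hK_0,\qquad Z_t=\beta K_{t-1}+g_t\alpha K_t.\tag{2}$$

**The outputs.** For each $j$, the network outputs
$$(w_{j,0}+w_{j,1})^3,\qquad w_{j,0}w_{j,1}(w_{j,0}+w_{j,1}).\tag{3}$$
For each position $e$ in an instruction that reads bit $j$, it outputs the *block*
$$w_{j,0}\,q_{e,0}+w_{j,1}\,q_{e,1},\qquad w_{j,1}\,q_{e,0}+w_{j,0}\,q_{e,1}.\tag{4}$$

Each entry of $q_{e,c}$ is a sum of at most six monomials, so $F_\Pi$ is sparse. Its seed length $r\ge N$ and its output dimension $d_0$ are both $O(N^8)$.

Let $b_j(x)$ be the index $c$ for which $|w_{j,c}|$ is larger. In an instruction that reads bit $j$, call the $b_j(x)$-cable *open* and the other cable *closed*.

### 6.2 Hiding the Seed

Let $\gamma_0$ be $\gamma$ conditioned on $b(x)=0$. It can be sampled by sorting each pair of selectors. For $b\in\{0,1\}^s$, define the labeling $\Pi^b$ by
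$$C^b_{a,i,c}=C_{a,i,\,c\oplus b_{j(i)}}.$$

**Lemma 6.2.** *$F_\Pi(\gamma)$ is the uniform mixture of the distributions $F_{\Pi^b}(\gamma_0)$ over $b\in\{0,1\}^s$.*

*Proof.* Define a permutation $\pi_b$ of the seed coordinates as follows. For each $j$ with $b_j=1$, exchange $w_{j,0}$ with $w_{j,1}$. In each instruction that reads such a $j$, also exchange the link variables and the interior vertex matrices of the two cables.

At an affected position, $q^\Pi_{e,c}(\pi_bx)=q^{\Pi^b}_{e,1-c}(x)$. The expressions (3) and (4) are unchanged when the two selectors and the two vectors $q$ are exchanged together. Hence
$$F_\Pi(\pi_bx)=F_{\Pi^b}(x).\tag{5}$$
If $b$ is uniform and $x\sim\gamma_0$ is independent of it, then $\pi_bx\sim\gamma$. ∎

### 6.3 Hiding the Program

Throughout this subsection $x\sim\gamma_0$, so the 1-cables are closed.

Write $X_v=P_vR_v$, where $R_v$ has the rows of $X_v$ sorted by their first entries. Let $W$ consist of all selectors and all matrices $R_v$. The matrices $P_v\in S_5$ are uniform, mutually independent, and independent of $W$.

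For a link from $v$ to $v'$ with label $C$, set $V=P_v^\top CP_{v'}$. Then
$$X_v^\top CX_{v'}=R_v^\top VR_{v'},\qquad X_v^\top X_v=R_v^\top R_v.\tag{6}$$
Given $W$ and $(P_v)$, the blocks (4) are therefore independent. The block at $e$ has a law
$$\mu_e(\,\cdot\mid W,V_{e,0},V_{e,1}),$$
and the kernel $\mu_e$ does not depend on the labeling.

Call $e$ *faint* if both endpoints of its closed link $(e,1)$ satisfy $\|R_v\|_F\le1$.

**Lemma 6.3.** *There is an absolute constant $p_0>0$ with the following property. If $e$ is faint, then for every $V_0$, the 120 measures $\mu_e(\cdot\mid W,V_0,V_1)$, indexed by $V_1\in S_5$, have overlap at least $p_0$.*

*Proof.* On the closed link, $|\beta|\le|\alpha|$. In each matrix entry, the linear map $(K_t)\mapsto(Z_t)$ has a one-dimensional kernel, spanned by
$$\big((-\beta/\alpha)^t/G_t\big)_{t=0}^\ell.$$
Given $Z$, the matrix $K_0$ is therefore Gaussian with covariance $\tau^2\mathrm{Id}_{25}$, where
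$$\tau^{-2}=\sum_{t=0}^\ell(\beta/\alpha)^{2t}G_t^{-2}\le\frac43+\ell\,4^{-t_0}<4.$$

Condition on $h$, $Z$ and $q_{e,0}$. Their joint law does not depend on $V_1$. Up to a translation independent of $V_1$, the matrix $Y$ now has law
$$\mathcal N\big(R_v^\top V_1R_{v'},\ h^2\tau^2\mathrm{Id}_{25}\big).$$
If $|h|\ge2$, then $\|R_v^\top V_1R_{v'}\|_F\le1\le|h|\tau$, and Lemma 5.5 applies. Given $W$, the block is a fixed function of $(h,Z,Y,q_{e,0})$. We may thus take $p_0=p_1\Pr[|h|\ge2]$. ∎

**Lemma 6.4.** *If $\prod_iC_{a,i,0}=\prod_iC'_{a,i,0}$ for every $a$, then*
$$d_{\rm TV}\big(F_\Pi(\gamma_0),F_{\Pi'}(\gamma_0)\big)\le2^{-N}.$$

*Proof.* At a faint position, Lemma 6.3 gives probability kernels $\mu'_e,\mu''_e$ with
$$\mu_e(\cdot\mid W,V_0,V_1)=p_0\,\mu'_e(\cdot\mid W,V_0)+(1-p_0)\,\mu''_e(\cdot\mid W,V_0,V_1).$$
Declare each faint position *erased*, independently with probability $p_0$. Draw its block from $\mu'_e$ if it is erased and from $\mu''_e$ otherwise. Let $\Lambda$ be the set of all links except the closed links of erased positions.

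The pair $(W,\Lambda)$ is independent of $(P_v)$, and its law does not depend on the labeling. The output is obtained from $W$, $\Lambda$ and $(V_\lambda)_{\lambda\in\Lambda}$ by a randomized map that also does not depend on the labeling.

Suppose every instruction has an erased position. Then the only cycles in $\Lambda$ are the $m$ rings of 0-cables. We claim that there are $T_v\in S_5$ such that
$$C'_\lambda=T_v^\top C_\lambda T_{v'}\qquad\text{for every }\lambda=(v\to v')\in\Lambda.$$
Set $T_{(a,0)}=\mathrm{Id}$, and propagate $T_{v'}=C_\lambda^\top T_vC'_\lambda$ around the $a$-th ring. On returning to the start we obtain
$$\Big(\prod_iC_{a,i,0}\Big)^\top\prod_iC'_{a,i,0}=\mathrm{Id},$$
so the definition is consistent. The remaining links form paths that meet the rings in at most one vertex, and the definition extends along them.

The substitution $P_v\mapsto T_vP_v$ preserves the uniform distribution. Hence $(V_\lambda)_{\lambda\in\Lambda}$ has the same law under both labelings. The two conditional output laws are therefore identical.

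It remains to bound the probability that some instruction has no erased position. The $N^2$ odd-numbered links of a closed cable are vertex-disjoint. Their positions are erased independently, each with the constant probability $p=p_0\Pr[\|X_v\|_F\le1]^2$. A union bound gives $N^2(1-p)^{N^2}$, which is at most $2^{-N-1}$ for large $N$. ∎

### 6.4 Decoding

**Lemma 6.5.** *There is an absolute constant $C_0$ and a polynomial-time decoder with the following property, for $\eta=N^{-C_0}$. With probability $1-O(1/N)$ over $x\sim\gamma$, the decoder returns $S(b(x))$ on every $z$ with $\|z-F_\Pi(x)\|_\infty\le2\eta$.*

*Proof.* We work on the event that:

- every seed coordinate has magnitude at most $N$;
- $\big||w_{j,0}|-|w_{j,1}|\big|\ge N^{-2}$ for every $j$;
- $\|X_v^{-1}\|\le N^5$ for every $v$.

The first condition fails with exponentially small probability. The second fails with probability $O(N^{-2})$ for each $j$.

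For the third, the reciprocal norm of a row of $X_v^{-1}$ is the distance from one column of $X_v$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$, so the condition fails with probability $O(N^{-5})$ for each $v$. The event thus has probability $1-O(1/N)$.

We describe the decoder on exact data and then bound the errors.

*Step 1: the selectors.* From (3), recover the sum and product of $w_{j,0}$ and $w_{j,1}$, and hence the unordered pair. Let $\beta$ be the element of larger magnitude and $\alpha$ the other.

*Step 2: the open links.* Let $q^+$ and $q^-$ be the vectors of the open and closed links at a position. Whichever value $b_j$ takes, the block (4) equals
$$(\beta q^++\alpha q^-,\ \ \alpha q^++\beta q^-).$$
Solve for $q^+$. Its first entry gives $h$.

*Step 3: removing the mask.* Put $\theta=-\alpha/\beta$, so that $|\theta|\le1-N^{-3}$. By (2), the following sum telescopes:
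$$\frac1\beta\sum_{t=1}^\ell\theta^{t-1}G_{t-1}Z_t=K_0-\theta^\ell G_\ell K_\ell.$$
Subtract $h$ times this sum from $Y$. Since $|\theta|^\ell\le e^{-N}$, the result is $X_v^\top CX_{v'}$ up to error $N^{O(1)}e^{-N}$. Multiply on the left by $(X_v^\top X_v)^{-1}$ to obtain an estimate $M_e$ of $X_v^{-1}CX_{v'}$.

*Step 4: the product.* Multiply the matrices $M_e$ in order around the $a$-th ring. Output 0 if the trace exceeds $5/2$, and 1 otherwise.

On our event, $|\beta|$ and $|\beta\pm\alpha|$ are at least $N^{-2}$, and the inverse Gram matrices have norm at most $N^{10}$. Each root, division and matrix inversion in Steps 1–3 is therefore $N^{O(1)}$-Lipschitz on an $N^{-O(1)}$-neighborhood of its exact argument.

For large $C_0$, the decoder identifies $\beta$ correctly, and its estimate of $\theta$ lies in $[-1,1]$. On that interval the sum in Step 3 is also $N^{O(1)}$-Lipschitz. Only constantly many of these operations are composed. Consequently
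$$M_e=X_v^{-1}(C+E_e)X_{v'},\qquad\|E_e\|\le N^{O(1)}(\eta+e^{-N}),$$
with an exponent independent of $C_0$. Choose $C_0$ so that $\|E_e\|\le N^{-4}$.

The matrices $X_v$ cancel in the trace of Step 4. There are $2N^3$ factors, and each label is orthogonal. By (1), the trace differs from $\operatorname{Tr}\sigma^{S(b(x))_a}$ by at most
$$5\big((1+N^{-4})^{2N^3}-1\big)=O(1/N).$$
The latter trace is 5 when the output bit is 0, and 0 when it is 1. ∎

### 6.5 Putting Everything Together

*Proof of Theorem 6.1.* For $y\in\{0,1\}^m$, let $\Pi_y$ have $C_{a,1,0}=\sigma^{y_a}$ and all other labels equal to the identity. Let $\mathsf{Sim}(y)$ draw a sample from $F_{\Pi_y}(\gamma_0)$.

By (1), the labelings $\Pi^b$ and $\Pi_{S(b)}$ satisfy the hypothesis of Lemma 6.4. Averaging over $b$ and applying Lemma 6.2 gives
$$d_{\rm TV}\big(F_\Pi(\gamma),\mathsf{Sim}(S(U))\big)\le2^{-N}.$$

It remains to pad. Let $F_S$ consist of $M$ identical copies of $F_\Pi$, where $M$ is the least integer for which $d=Md_0$ satisfies $d^\epsilon\ge\max(r,\sqrt{d_0}/\eta)$. The simulator repeats its output in the same way.

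The decoder averages the copies and applies Lemma 6.5. A perturbation of norm $d^{1/2-\epsilon}$ moves the average by at most $d^{1/2-\epsilon}/\sqrt M=\sqrt{d_0}\,d^{-\epsilon}\le\eta$. ∎

### 6.6 Other Activations

**Theorem 6.6.** *For every admissible $\phi$, Theorem 6.1 holds with $F_S$ a one-hidden-layer $\phi$-network of size at most $d$. The constants may depend on $\phi$.*

An arbitrary approximation of $F_\Pi$ could leak $\Pi$ through its errors. We use an approximation that keeps the symmetries exactly.

**Lemma 6.7.** *For every $\zeta\in(0,1)$ there are one-hidden-layer $\phi$-networks $\mathrm{mult}:\mathbb R^3\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$, of size $\mathrm{poly}(N,1/\zeta)$, such that:*

1. *$\mathrm{mult}$ is symmetric in its arguments and is within $\zeta$ of their product on $[-N,N]^3$.*
2. *$|\psi|\le2N$ on $[-N,N]$, and $d_{\rm TV}(\psi(\gamma),\gamma)\le N^{-5}$.*

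*Proof.* We use the mollification argument of [LLPS93]. The third distributional derivative of $\phi$ is nonzero. Hence there is a compactly supported $C^4$ piecewise polynomial $\chi$, with rational coefficients and knots, such that $\int\phi\,\chi'''\ne0$. The function $\Phi(t)=\int\phi(t+u)\chi(u)\,du$ is $C^4$, and $\Phi'''(0)\ne0$. For $|\delta t|\le1/3$,
$$\frac{\Phi(3\delta t)-3\Phi(2\delta t)+3\Phi(\delta t)-\Phi(0)}{\delta^3\,\Phi'''(0)}=t^3+O(\delta t^4).$$
A Riemann sum with $J$ nodes approximates $\Phi$ on $[-1,1]$ to error $O(1/J)$. This gives a network $c(t)$ within $O(\delta N^4+1/(J\delta^3))$ of $t^3$ on $[-3N,3N]$. Polynomially large $1/\delta$ and $J$ make this error at most $\zeta$. By polarization, Part 1 holds for
$$\mathrm{mult}(y)=\frac1{48}\sum_{u\in\{\pm1\}^3}u_1u_2u_3\;c(\langle u,y\rangle).$$

For Part 2, choose $t_*$ near which $\phi$ is $C^2$ with $\phi'(t_*)\ne0$. Set
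$$\psi(t)=\frac{\phi(t_*+\delta t)-\phi(t_*)}{\delta\,\phi'(t_*)},\qquad\delta=N^{-9}.$$
On $[-N,N]$ we have $\psi(t)=t+O(\delta N^2)$ and $\psi'(t)=1+O(\delta N)$. The pushforward of $\gamma$ restricted to this interval therefore has density $1+O(\delta N^3)$ relative to $\gamma$ on its image. The remaining mass is exponentially small.

These estimates leave room to round the weights to dyadic numbers, using the same rounding in every copy of $c$. ∎

*Proof of Theorem 6.6.* Set $\nu=\eta/(4N)$ and $\zeta=\nu N^{-5}$. In $F_\Pi$, replace every monomial $x_ix_jx_k$ by $\mathrm{mult}(x_i,x_j,x_k)$. To each output add $\nu\psi(\xi)$, where $\xi$ is a new seed coordinate for that output.

The replacement commutes with permutations of the seed coordinates. Thus (5) and Lemma 6.2 still hold. The identities (6) only reindex sums over five rows, so their analogues hold as well. The blocks therefore have conditional laws $\mu^\phi_e(\cdot\mid W,V_{e,0},V_{e,1})$, with kernels independent of the labeling.

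Except with probability $e^{-\Omega(N^2)}$, all entries of $W$ have magnitude at most $N$. For such $W$, compare $\mu^\phi_e$ with $\mu_e*\mathcal N(0,\nu^2\mathrm{Id})$ by using the same link variables in both. When these variables are also bounded by $N$, the noiseless outputs differ by at most $12\zeta$ per coordinate. A block has $O(N^4)$ coordinates, so the total variation distance is at most
$$O(N^4)\big(\zeta/\nu+N^{-5}+e^{-N^2/2}\big)=O(1/N).$$
Lemma 6.3 thus holds with $p_0/2$ in place of $p_0$. The proof of Lemma 6.4 applies after adding the exceptional probability for $W$.

When all seed coordinates are bounded by $N$, each output is within $12\zeta+2N\nu\le\eta$ of the corresponding output of $F_\Pi$. Lemma 6.5 then tolerates a further error of $\eta$. Conclude as in Section 6.5, enlarging $M$ if necessary so that $d$ exceeds the size of the unpadded network. ∎

## 7 Consequences for Learning

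### 7.1 Transferring Hypotheses

To treat error $d^{1/2-\epsilon}$, we always apply Theorem 6.1 or 6.6 with parameter $\epsilon/2$.

**Lemma 7.1.** *If $W_1(H,F_S(\gamma))\le d^{1/2-\epsilon}$, then $d_{\rm TV}(\mathsf{Dec}(H),S(U))=O(1/N)$.*

*Proof.* Couple $z\sim H$ optimally with $F_S(x)$. By Markov's inequality, their distance exceeds $d^{1/2-\epsilon/2}$ with probability at most $d^{-\epsilon/2}\le1/N$. Apply Part 2 of Theorem 6.1. ∎

For the other direction, let $Q$ denote randomized rounding to a grid of spacing $\Delta$, followed by clipping to $[-B,B]^d$. Then
$$\mathbb E\|Q(z)-z\|\le\Delta\sqrt d+\mathbb E\|z\|^2/B.\tag{7}$$

**Lemma 7.2.** *Fix a degree, or a depth for ReLU networks. Let $\lambda\ge\max(s,B,1/\Delta)$. There is a uniform circuit $E$ of depth $O(\log\lambda)$ and size $\mathrm{poly}(\lambda)$ such that every network $F$ of this type and size $s$ satisfies*
$$d_{\rm TV}\big(E(F,U),\,Q(F(\gamma))\big)\le2^{-\lambda}.$$

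*Proof.* Let $t=\lambda^2$. Sample each seed coordinate by parallel rejection sampling. Draw $t^2$ uniform points from an exponentially fine grid in $[-t,t]$. Accept a point $y$ with probability $e^{-y^2/2}$, computed to exponential accuracy by its Taylor polynomial, and keep the first accepted point. By Fact 5.2 this takes logarithmic depth.

Except with probability $s2^{-\Omega(t)}$, the result can be coupled to a Gaussian vector in $[-t,t]^r$ within $2^{-t}$ per coordinate. On that box $F$ is $\mathrm{poly}(\lambda)$-Lipschitz. Evaluating $F$ and $Q$ takes constantly many rounds of arithmetic and comparison. The bound follows because rounding is Lipschitz in total variation. ∎

### 7.2 Completeness

**Theorem 7.3.** *The following are equivalent, where each learner must succeed with at least constant probability on every instance.*

1. *For some $\epsilon\in(0,1/2)$, sparse cubic transformations with $r\le d^\epsilon$ can be learned to $W_1$ error $d^{1/2-\epsilon}$ in time $\mathrm{poly}(d)$.*
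2. *Samplers of size $s$ can be learned to total variation error $\delta$ in time $\mathrm{poly}(s,1/\delta)$.*
3. *For every fixed $\omega$, degree-$\omega$ transformations of size $s$ can be learned to $W_1$ error $\delta$ in time $\mathrm{poly}(s,1/\delta)$.*
4. *For every fixed depth, ReLU generators of size $s$ can be learned to $W_1$ error $\delta$ in time $\mathrm{poly}(s,1/\delta)$.*

*For any admissible $\phi$, the analogue of (1) for one-hidden-layer $\phi$-networks of size $d$ implies all four statements.*

*Proof.* **(1) ⇒ (2).** Take $N\ge s^3$ to be a sufficiently large polynomial in $s$ and $1/\delta$. Apply $\mathsf{Sim}$ to each sample of $S(U)$ and run the cubic learner. It uses $\mathrm{poly}(N)$ samples, so its success probability changes by at most $\mathrm{poly}(N)2^{-N}$. Compose its hypothesis with $\mathsf{Dec}$ and apply Lemma 7.1.

The same argument with Theorem 6.6 proves the last assertion. Taking $\phi$ to be ReLU gives **(4) ⇒ (2)**.

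**(2) ⇒ (3) and (4).** In both cases $\mathbb E\|F(x)\|^2\le\mathrm{poly}(s)$. Choose polynomially large $B$ and $1/\Delta$ so that (7) is at most $\delta/2$.

By Lemma 7.2, $Q(F(\gamma))$ is within $2^{-\lambda}$ of the distribution of a sampler of size $\mathrm{poly}(\lambda)$. Run the learner from (2) on the rounded samples with accuracy $\delta/(8B\sqrt d)$. For polynomially large $\lambda$, the discrepancy over all its samples is exponentially small. The box has diameter $2B\sqrt d$, so the clipped hypothesis is within $\delta$ of $F(\gamma)$ in $W_1$.

**(3) ⇒ (1)** is immediate. ∎

### 7.3 Average-Case Learning and One-Way Functions

A *cubic prior* is a uniform $\mathsf{NC}^1$ family that maps a uniform string $\kappa$ of length $\mathrm{poly}(n)$ to a sparse cubic network $F_\kappa$ with $d=d(n)\ge n$ outputs. It is *hard at error $\delta$* if every polynomial-size learner satisfies
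$$\Pr\big[W_1(H,F_\kappa(\gamma))\le\delta\big]\le1/2$$
for all large $n$. The probability includes the choice of $\kappa$.

**Theorem 7.4.** *The following are equivalent.*

1. *There is a one-way function in $\mathsf{NC}^1$.*
2. *For every $\epsilon\in(0,1/2)$, some cubic prior is hard at error $d^{1/2-\epsilon}$.*
3. *For some $c>0$, some cubic prior is hard at error $d^{-c}$.*

*Proof.* **(1) ⇒ (2).** Take pseudorandom functions $f_\kappa$ from Fact 5.3, and let $\hat g$ encode $g(\kappa,u)=(u,f_\kappa(u))$. Apply Theorem 6.1, with $N=\mathrm{poly}(n)$, to
$$S_\kappa(u,\rho)=\hat g(\kappa,u;\rho).$$
To see that this gives a cubic prior, apply Fact 5.1 with $\kappa$ as part of the input. Then turn each instruction that reads a key bit into a constant instruction. Each output polynomial of the network depends on at most one key bit.

Suppose a learner succeeds with probability above $1/2$ for infinitely many $n$. Give it the samples $\mathsf{Sim}(S_\kappa(u_i,\rho_i))$. Draw a point from its hypothesis, apply $\mathsf{Dec}$, and then apply the recovery algorithm for $\hat g$.

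By Lemma 7.1, whenever learning succeeds, the conditional law of the result is within $o(1)$ of $(U,f_\kappa(U))$. So with probability at least $1/2-o(1)$ we obtain a correct pair $(u,f_\kappa(u))$ with $u$ different from every $u_i$.

This event can be checked efficiently given $\kappa$ and the $u_i$. By a hybrid argument, its probability changes negligibly when each encoding is replaced by its simulation from $(u_i,f_\kappa(u_i))$. The resulting algorithm needs only oracle access to $f_\kappa$, and it predicts the $n$-bit value at an unqueried point. This contradicts pseudorandomness.

**(2) ⇒ (3)** is immediate.

**(3) ⇒ (1).** Suppose there is no one-way function in $\mathsf{NC}^1$. Fix a cubic prior and let $\delta=d^{-c}$. Choose $Q$ so that (7) is at most $\delta/4$, and take $E$ from Lemma 7.2 with polynomially large $\lambda$. Let $D_\kappa$ be the law of $E(F_\kappa,U)$.

Put $\delta'=\delta/(8B\sqrt d)$ and $T=\lceil2(|\kappa|+3)/\delta'^2\rceil$. The function
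$$(\kappa,u_1,\dots,u_T)\longmapsto\big(E(F_\kappa,u_i)\big)_{i\le T}$$
is in $\mathsf{NC}^1$. The learner applies the inverter of Fact 5.4 to $T$ rounded samples, obtains a key $\kappa'$, and outputs $D_{\kappa'}$.

For infinitely many $n$, up to error $1/10+o(1)$, the key $\kappa'$ is an independent draw from the posterior of $\kappa$. We analyze an exact posterior draw.

Let $p=2^{-|\kappa|}$. Write $L_a$ for the probability mass function of $T$ samples from $D_a$, and let $L=p\sum_aL_a$. Since $L\ge p\sqrt{L_aL_{a'}}$,
$$\Pr[\kappa=a,\ \kappa'=a']=\sum_y\frac{p^2L_a(y)L_{a'}(y)}{L(y)}\le p\sum_y\sqrt{L_a(y)L_{a'}(y)}.$$
If $d_{\rm TV}(D_a,D_{a'})>\delta'$, the last sum is at most $(1-\delta'^2)^{T/2}$. Summing over pairs gives
$$\Pr\big[d_{\rm TV}(D_\kappa,D_{\kappa'})>\delta'\big]\le2^{|\kappa|}e^{-T\delta'^2/2}<1/10.$$
Outside this event, $W_1(D_{\kappa'},F_\kappa(\gamma))\le\delta$. The learner succeeds with probability at least $4/5-o(1)$ infinitely often, so the prior is not hard. ∎

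### 7.4 Comparing Two Known Networks

**Theorem 7.5.** *Fix $\epsilon\in(0,1/2)$. Given samplers $S_0,S_1$ of the same size $s$ and output length, and a sufficiently large $N\ge s^3$, one can construct in time $\mathrm{poly}(N)$ sparse cubic transformations $D_0,D_1$ such that:*

1. *$d_{\rm TV}(D_0,D_1)\le d_{\rm TV}(S_0(U),S_1(U))+2^{1-N}$.*
2. *If $d_{\rm TV}(S_0(U),S_1(U))\ge1/2$, then $W_1(D_0,D_1)>d^{1/2-\epsilon}$.*

*If there is a one-way function in $\mathsf{NC}^1$, there are explicit such pairs with $W_1(D_0,D_1)>d^{1/2-\epsilon}$ that are computationally indistinguishable, even given both networks and polynomially many samples.*

*Proof.* Take $D_i=F_{S_i}(\gamma)$. Part 1 holds because both distributions have the same simulator.

For Part 2, suppose $W_1(D_0,D_1)\le d^{1/2-\epsilon}$. By Lemma 7.1, $\mathsf{Dec}(D_1)$ is within $O(1/N)$ of both $S_0(U)$ and $S_1(U)$. This contradicts the hypothesis.

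For the last claim, let $S_0$ be a pseudorandom generator in $\mathsf{NC}^1$ with one bit of stretch, and let $S_1$ sample the uniform distribution. Their distance is at least $1/2$. A distinguisher for $D_0$ and $D_1$, composed with $\mathsf{Sim}$, would break the generator by a hybrid argument. ∎
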